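\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}

\title{Bilevel Optimization: A Short Convergence Proof via Relative Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warm-started hypergradient methods are standard solvers for nonconvex-strongly-convex bilevel problems. We give a short proof of the convergence theorem of Ji, Yang and Liang (2021) for approximate implicit differentiation (AID). Earlier analyses bound the estimation error by a sum over all past gradients, or add it to the objective to form a Lyapunov function. We show by a two-line induction that the error is at most half of the \emph{current} gradient norm, up to a geometrically decaying term. The textbook analysis of gradient descent then gives the theorem, with its original assumptions and stepsizes and a smaller constant. The same induction proves the companion theorems for iterative differentiation (ITD) and for the stochastic algorithm stocBiO. It also yields the stated complexities of AID and stocBiO with no hidden logarithm of the condition number.
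\end{abstract}

\section{Introduction}

Meta-learning and hyperparameter tuning lead to bilevel problems of the form
\begin{align}\label{eq:problem}
\min_{x\in\mathbb{R}^p}\Phi(x):=f(x,y^*(x))\qquad\text{s.t.}\qquad y^*(x)=\argmin_{y\in\mathbb{R}^q}g(x,y),
\end{align}
where $g(x,\cdot)$ is strongly convex with condition number $\kappa$ and $\Phi$ may be nonconvex. Hypergradient methods iterate $x_{k+1}=x_k-\beta h_k$. The estimate $h_k$ of $\nabla\Phi(x_k)$ comes from inner solvers that run for a fixed number of steps and resume where they last stopped. \citet{ji21} proved that the AID version reaches $\|\nabla\Phi\|^2\le\epsilon$ in $\cO(\kappa^3/\epsilon)$ outer steps, with inner loops whose lengths do not depend on $\epsilon$. This is their Theorem~1, and it is our main target. Their Theorems~2 and~3 treat ITD and stocBiO.

The difficulty is a feedback loop. An error in $h_k$ moves $x_{k+1}$, which displaces the next inner solution and hence affects $h_{k+1}$. The proofs we know deal with this loop inside the convergence argument (Table~\ref{tab}).

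\begin{itemize}
\item The aim of this paper is to dispose of the loop beforehand, by an inequality that holds at each iteration and does not involve the values of $\Phi$. What remains is ordinary inexact gradient descent.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Treatments of the warm-start error.}\label{tab}
\vspace{0.1cm}
\begin{tabular}{|l|l|l|}
\hline
Analysis & Control of the error & Convergence argument\\\hline\hline
\citet{ji21,ji22}; \citet{zhou26b} & sum over past gradients & exchange of a double sum\\\hline
\citet{chen21}; \citet{arbel22} & coupled squared recursions & Lyapunov function\\\hline
This paper & half the current gradient & descent of $\Phi$ alone\\\hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

Our proof rests on one observation: \emph{with a small outer stepsize, the gradient cannot shrink as fast as the inner solvers shrink their error.} Let $\gamma_k=\|\nabla\Phi(x_k)\|$, and let $E_k$ be a weighted distance from the inner iterates to their targets. A step changes $\gamma_k$ by at most $\|h_k\|/4$ and displaces the targets by at most the same amount. If the inner solvers contract by the factor $3/10$, this gives
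\[
E_{k+1}-\tfrac12\gamma_{k+1}\le\tfrac12\big(E_k-\tfrac12\gamma_k\big).
\]
So $h_k$ has relative error at most $1/2$, apart from an initial error that halves at each step. The argument uses only the triangle inequality.

For AID, this replaces Lemmas~3--5 of \citet{ji21} and the summation argument that follows them. The proof is Appendices~\ref{app:lemmas} and~\ref{app:aid}, including the smoothness of $\Phi$, which that paper imports. Besides calculus, we use only the textbook theory of conjugate gradients (CG).

ITD and stocBiO need no further convergence analysis: for each we check the hypothesis of the same lemma. For stocBiO, one identity replaces the separate bias and variance computations, and it gives a variance bound smaller by the length $Q$ of the Neumann series.

\subsection{Related Work}

{\bf Analyses of warm starts}: The algorithms and the three theorems are due to \citet{ji21}. The perturbation bounds in Lemma~\ref{le:basic} are essentially those of \citet{ghadimi18}, and the Jacobian estimate for ITD follows \citet{grazzi20} and \citet{ji21}. \citet{ji22} covered other loop lengths and removed a boundedness assumption from the ITD proof. \citet{chen21} and \citet{arbel22} use Lyapunov functions. Keeping the tracking errors unsquared is not our idea. It appears in the tracking inequalities of \citet{dizon24} and in \citet{zhou26a,zhou26b}, who use weighted sums of norms and root-mean-square norms and then unroll the recursion over past gradients. Several of these works also treat single-loop methods, which we do not consider.

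\noindent{\bf Relative errors}: Gradient descent with relative error is classical \citep{polyak87}. \citet{salehi23} obtain descent directions in bilevel problems by adapting the inner tolerances. The closest precedent for our induction is \citet{suonpera22}. In a local linear convergence analysis, they keep the inner error below a multiple of the outer iterate's distance to a solution. Comparing with the gradient norm instead makes the argument global and nonconvex. We have not seen Lemma~\ref{le:key} in the literature.

\section{Algorithms}

We recall the three methods of \citet{ji21}. Write $z=(x,y)$, $J=\nabla_x\nabla_y g\in\mathbb{R}^{p\times q}$, $H=\nabla_y^2g$, and
\[
V(z)=H(z)^{-1}\nabla_yf(z),\qquad h(z,v)=\nabla_xf(z)-J(z)v.
\]
Let $y_k^*=y^*(x_k)$ and $v_k^*=V(x_k,y_k^*)$. Each method updates $x_{k+1}=x_k-\beta h_k$.

\subsection{Algorithms for Deterministic Bilevel Optimization}

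Iteration $k$ starts from $y_k^0=y_{k-1}^D$, with $y_0^0=y_0$, and runs $y_k^{t+1}=y_k^t-\alpha\nabla_yg(x_k,y_k^t)$ for $t=0,\dots,D-1$. Put $z_k=(x_k,y_k^D)$.
\begin{itemize}
\item {\bf AID-BiO} applies $N$ steps of CG to $H(z_k)v=\nabla_yf(z_k)$, starting from $v_k^0=v_{k-1}^N$, with $v_0^0=v_0$. It sets $h_k=h(z_k,v_k^N)$.
\item {\bf ITD-BiO} sets $h_k=\partial f(x_k,y_k^D)/\partial x_k$, differentiating through the $D$ steps with $y_k^0$ held fixed.
\end{itemize}

\subsection{Algorithm for Stochastic Bilevel Optimization}

Here $f=\E F(\cdot;\xi)$ and $g=\E G(\cdot;\zeta)$. Every batch consists of fresh independent samples, and a batch in an argument denotes the average over it. The method {\bf stocBiO} runs the inner loop above with stochastic gradients of batch size $S$. It then computes
\[
u_0=\nabla_yF(z_k;\mathcal{D}_F),\qquad u_j=(I-\eta\widehat H_j)u_{j-1}\quad(1\le j\le Q),\qquad v_Q=\eta\sum_{j=0}^Qu_j,
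\]
where $\widehat H_j=\nabla_y^2G(z_k;\mathcal{B}_{Q+1-j})$. Its estimate is
\[
h_k=\nabla_xF(z_k;\mathcal{D}_F)-\widehat Jv_Q,\qquad\widehat J=\nabla_x\nabla_yG(z_k;\mathcal{D}_G).
\]
With $\omega=1-\eta\mu$ and a parameter $B>0$, the batch sizes are $|\mathcal{D}_F|=D_f$, $|\mathcal{D}_G|=D_g$ and $|\mathcal{B}_{Q+1-j}|=\lceil BQ\omega^{j-1}\rceil$.

\section{Definitions and Assumptions}

The assumptions are those of \citet{ji21}. In the stochastic setting, the first three are imposed on every $F(\cdot;\xi)$ and $G(\cdot;\zeta)$.

\begin{assum}\label{as:1}
For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.
\end{assum}
\begin{assum}\label{as:2}
$f$ is $M$-Lipschitz in $z$, and both $\nabla f$ and $\nabla g$ are $L$-Lipschitz in $z$.
\end{assum}
\begin{assum}\label{as:3}
In the operator norm, $J$ is $\tau$-Lipschitz and $H$ is $\rho$-Lipschitz.
\end{assum}
\begin{assum}\label{as:4}
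$\E\|\nabla G(z;\zeta)-\nabla g(z)\|^2\le\sigma^2$ for every $z$.
\end{assum}

\begin{definition}
An output $\bar x$ is $\epsilon$-accurate if $\E\|\nabla\Phi(\bar x)\|^2\le\epsilon$. The symbols $\mathrm{Gc}$, $\mathrm{JV}$ and $\mathrm{HV}$ count the partial gradients, Jacobian-vector products and Hessian-vector products spent to produce one.
\end{definition}

We draw $\bar x$ uniformly from $x_0,\dots,x_{K-1}$. Set $\kappa=L/\mu$ and
\begin{gather*}
\Delta_\Phi=\Phi(x_0)-\inf\Phi,\qquad\Delta_0=\|y_0-y_0^*\|^2+\|v_0-v_0^*\|^2,\\
C=L(1+\kappa)+\frac{M(\tau+\kappa\rho)}{\mu},\qquad
L_\Phi=L+\frac{2L^2+\tau M^2}{\mu}+\frac{\rho LM+L^3+\tau ML}{\mu^2}+\frac{\rho L^2M}{\mu^3}.
\end{gather*}
This $L_\Phi$ is the constant of \citet{ji21}. We need only the inequality $\kappa C\le L_\Phi$, which holds term by term. As in that paper, orders in $\kappa$ treat $L,M,\tau,\rho,\sigma$ and the initial errors as constants. Thus $C=\cO(\kappa^2)$ and $L_\Phi=\cO(\kappa^3)$.

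\section{Main Results for Bilevel Optimization}

\subsection{Deterministic Bilevel Optimization}

The two inner solvers contract Euclidean errors by the factors
\begin{align}\label{eq:ab}
a=(1-\alpha\mu)^D,\qquad b=\min\big\{2\sqrt\kappa\,\chi^N,\ \chi^{N-\lceil\sqrt\kappa\rceil}\big\},\qquad\text{where }\chi=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align}
The second entry of the minimum is omitted if $N\le\lceil\sqrt\kappa\rceil$.

\begin{theorem}[AID-BiO]\label{th:aid}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $0<\alpha\le1/L$ and $\beta=1/(8L_\Phi)$, and take $D,N$ such that $a\le1/10$ and $b\le3/10$.

\noindent(i) If also $a\le1/(6C)$ and $b\le1/(4L)$, then for every $K\ge1$,
\begin{align}\label{eq:aid}
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{32L_\Phi\Delta_\Phi+5\Delta_0}{K}.
\end{align}
(ii) Without these two extra conditions, the left side is still $\cO(\kappa^3/K)$. In particular, $\alpha=1/L$, $D=\lceil3\kappa\rceil$ and $N=2\lceil\sqrt\kappa\rceil$ give
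\begin{itemize}
\item $\mathrm{Gc}(f,\epsilon)=\cO(\kappa^3\epsilon^{-1})$ and $\mathrm{Gc}(g,\epsilon)=\cO(\kappa^4\epsilon^{-1})$;
\item $\mathrm{JV}(g,\epsilon)=\cO(\kappa^3\epsilon^{-1})$ and $\mathrm{HV}(g,\epsilon)=\cO(\kappa^{3.5}\epsilon^{-1})$.
\end{itemize}
\end{theorem}

Inequality~\eqref{eq:aid} is the original bound with $32$ in place of $64$. For $\alpha=1/L$, it requires $D=\cO(\kappa\log\kappa)$ and $N=\cO(\sqrt\kappa)$. \citet{ji21} write their thresholds as $\Theta(\kappa)$ and $\Theta(\sqrt\kappa)$, but both of their explicit formulas contain a factor $\log\kappa$. Part~(ii) shows that the complexities hold without this factor. Appendix~\ref{app:thresholds} compares the numerical thresholds and shows that the logarithm in $D$ is necessary for the term $5\Delta_0$.

\begin{theorem}[ITD-BiO]\label{th:itd}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $0<\alpha\le1/L$ and $\beta=1/(4L_\Phi)$, and take $D\ge1$ such that
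\[
\theta:=D(1-\alpha\mu)^{D-1}\le\min\Big\{\frac3{10},\ \frac{\sqrt\epsilon}{7(C\|y_0-y_0^*\|+\kappa M)}\Big\}.
\]
Then
\[
\frac1K\sum_{k=0}^{K-1}\|\nabla\Phi(x_k)\|^2\le\frac{16L_\Phi\Delta_\Phi}{K}+\frac{2\epsilon}3.
\]
For $\alpha=1/L$ one can take $D=\cO(\kappa\log(\kappa/\epsilon))$. Then $\mathrm{Gc}(f,\epsilon)=\cO(\kappa^3\epsilon^{-1})$, and each of $\mathrm{Gc}(g,\epsilon)$, $\mathrm{JV}(g,\epsilon)$ and $\mathrm{HV}(g,\epsilon)$ is $\cO(\kappa^4\epsilon^{-1}\log(\kappa/\epsilon))$.
\end{theorem}

This $D$ has the same order as the explicit choice in \citet{ji21}. As in \citet{ji22}, no uniform bound on $\|y_k^0-y_k^*\|$ is assumed.

\subsection{Stochastic Bilevel Optimization}

We begin with the accuracy of $v_Q$.

\begin{proposition}\label{pr:neumann}
Under Assumptions~\ref{as:1}--\ref{as:3}, if $0<\eta<1/L$, then
\[
\E\big[\|v_Q-V(z_k)\|^2\,\big|\,z_k\big]^{1/2}\le\frac M\mu\Big(\frac1{\sqrt{D_f}}+\omega^{Q+1}+\sqrt{\frac2{BQ}}\Big).
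\]
\end{proposition}

\begin{theorem}[stocBiO]\label{th:stoc}
Under Assumptions~\ref{as:1}--\ref{as:4}, let $\alpha=2/(L+\mu)$, $\beta=1/(4L_\Phi)$ and $0<\eta<1/L$. Take $D$ such that $a\le3/10$; any $D\ge2\kappa$ will do. Then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2=\cO\Big(\frac{L_\Phi}K+\kappa^2(1-\eta\mu)^{2Q}+\frac{\kappa^5\sigma^2}S+\frac{\kappa^2}{D_g}+\frac{\kappa^2}{D_f}+\frac{\kappa^2}{BQ}\Big).
\]
Suitable parameters give
\begin{itemize}
\item $\mathrm{Gc}(F,\epsilon)=\cO(\kappa^5\epsilon^{-2})$ and $\mathrm{Gc}(G,\epsilon)=\cO(\kappa^9\epsilon^{-2})$;
\item $\mathrm{JV}(G,\epsilon)=\cO(\kappa^5\epsilon^{-2})$ and $\mathrm{HV}(G,\epsilon)=\cO(\kappa^6\epsilon^{-2})$.
\end{itemize}
\end{theorem}

The original bound has $\kappa^2/B$ as its last term, and the extra factor $Q$ matters. With the parameters chosen in \citet{ji21}, their count $KBQ/(\eta\mu)$ of Hessian-vector products has order $\kappa^7\epsilon^{-2}\log(\kappa/\epsilon)$. Proposition~\ref{pr:neumann} recovers the exponent $6$ that they state.

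\section{Conclusion}

A warm start with a constant contraction factor keeps the hypergradient error below half of the gradient norm, up to a transient and any bias or noise in the estimator. This one fact reduces the convergence theorems for AID-BiO, ITD-BiO and stocBiO to the analysis of gradient descent. It applies to any other inner solver that satisfies hypothesis~\eqref{eq:hyp} below.

\appendix
\bigskip
\noindent{\Large\bf Supplementary Materials}

\section{Supporting Lemmas}\label{app:lemmas}

\subsection{Standard Estimates}

The assumptions give $\|\nabla f\|\le M$, $\|J\|\le L$ and $\mu I\preceq H\preceq LI$. Hence
\begin{align}\label{eq:bounded}
L\|V(z)\|\le\kappa M,\qquad\|h(z,V(z))\|\le2\kappa M.
\end{align}

\begin{lemma}\label{le:basic}
Under Assumptions~\ref{as:1}--\ref{as:3}, the following hold.
\begin{itemize}
\item[(a)] $L\|V(z)-V(z')\|\le C\|z-z'\|$, and
\[
\|h(z,v)-h(z',V(z'))\|\le C\|z-z'\|+L\min\{\|v-V(z')\|,\|v-V(z)\|\}.
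\]
\item[(b)] The map $z^*(x)=(x,y^*(x))$ is $\kappa$-Lipschitz, and $\nabla\Phi=h(z^*,V(z^*))$ is $L_\Phi$-Lipschitz.
\item[(c)] If $0<\alpha\le2/(L+\mu)$, then $\|y-\alpha\nabla_yg(x,y)-y^*(x)\|\le(1-\alpha\mu)\|y-y^*(x)\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have the identities
\begin{align*}
H(z)\big(V(z)-V(z')\big)&=\nabla_yf(z)-\nabla_yf(z')-\big(H(z)-H(z')\big)V(z'),\\
h(z,v)-h(z',V(z'))&=\nabla_xf(z)-\nabla_xf(z')-\big(J(z)-J(z')\big)V(z')-J(z)\big(v-V(z')\big).
\end{align*}
The first gives $L\|V(z)-V(z')\|\le\kappa(L+\rho M/\mu)\|z-z'\|$. The second has norm at most $(L+\tau M/\mu)\|z-z'\|+L\|v-V(z')\|$. The two coefficients of $\|z-z'\|$ add up to $C$, which proves (a).

(b) By the implicit function theorem applied to $\nabla_yg(z^*)=0$, the Jacobian of $y^*$ is $-A$, where $A=H^{-1}J^\top$. The chain rule gives the formula for $\nabla\Phi$. The Jacobian of $z^*$ has norm $(1+\|A\|^2)^{1/2}=\|[A,\,I]\|=\|H^{-1}[J^\top,\,H]\|\le\kappa$, since $[J^\top,\,H]$ is the Jacobian of the $L$-Lipschitz map $\nabla_yg$. By (a) with $v=V(z)$, the gradient $\nabla\Phi$ is Lipschitz with constant $\kappa C\le L_\Phi$.

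(c) The map $y\mapsto y-\alpha\nabla_yg(x,y)$ fixes $y^*(x)$, and its Jacobian satisfies $\|I-\alpha H\|\le1-\alpha\mu$.
\end{proof}

For CG we use two textbook facts \citep[Lecture~38]{tb97}. First, the error $\delta_N$ after $N$ steps has the least $H$-norm among the vectors $\pi(H)\delta_0$ with $\deg\pi\le N$ and $\pi(0)=1$. Every such polynomial therefore gives
\[
\|\delta_N\|\le\max_{\mu\le\lambda\le L}\sqrt{\lambda/\mu}\,|\pi(\lambda)|\cdot\|\delta_0\|.
\]
Second, there is a scaled Chebyshev polynomial $\pi_n$ of degree $n$ with $\pi_n(0)=1$ and $|\pi_n|\le2\chi^n$ on $[\mu,L]$. The choice $\pi=\pi_N$ gives the first entry of $b$ in~\eqref{eq:ab}.

The second entry serves only to remove a logarithm. Let $m=\lceil\sqrt\kappa\rceil$ and multiply $\pi_{N-m}$ by the classical polynomial $\frac{\sin((2m+1)\varphi)}{(2m+1)\sin\varphi}$, which has degree $m$ in $\lambda=L\sin^2\varphi$ and equals $1$ at $0$. The maximum above is then at most $2\chi^{N-m}\sqrt\kappa/(2m+1)\le\chi^{N-m}$. Thus
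\begin{align}\label{eq:cg}
\|\delta_N\|\le b\|\delta_0\|.
\end{align}

\subsection{The Relative Error Bound}

Write $\rms{X}=(\E\|X\|^2)^{1/2}$. This norm is simply $\|X\|$ for the deterministic methods. Let $\gamma_k=\rms{\nabla\Phi(x_k)}$ and $e_k=\rms{h_k-\nabla\Phi(x_k)}$. In both lemmas below, $x_{k+1}=x_k-\beta h_k$ with $0<\beta\le1/(4L_\Phi)$.

\begin{lemma}\label{le:key}
Suppose that numbers $T,s,E_0,E_1,\ldots\ge0$ satisfy
\begin{align}\label{eq:hyp}
e_k\le E_k,\qquad E_0\le T+s,\qquad E_{k+1}\le\tfrac3{10}\big(E_k+\tfrac14\rms{h_k}\big)+s.
\end{align}
Then $e_k\le\frac12\gamma_k+2^{-k}T+2s$ for every $k$.
\end{lemma}

\begin{proof}
Smoothness gives $\gamma_{k+1}\ge\gamma_k-\frac14\rms{h_k}$. Since $\rms{h_k}\le\gamma_k+E_k$,
\[
E_{k+1}-\tfrac12\gamma_{k+1}\le\tfrac3{10}E_k+\tfrac15\rms{h_k}-\tfrac12\gamma_k+s\le\tfrac12\big(E_k-\tfrac12\gamma_k\big)+s.
\]
By induction, $E_k-\frac12\gamma_k\le2^{-k}T+2s$.
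\end{proof}

What remains is the usual descent argument.

\begin{lemma}\label{le:descent}
Suppose that~\eqref{eq:hyp} holds and that $e_k\le R$ for all $k$, where $R=\infty$ is allowed. Then
\[
\frac1K\sum_{k=0}^{K-1}\gamma_k^2\le\frac{4\Delta_\Phi/\beta+16\,T\min\{T,R\}}K+32s^2.
\]
\end{lemma}

\begin{proof}
Smoothness and the identity $2\langle u,w\rangle=\|u\|^2+\|w\|^2-\|u-w\|^2$ give
\begin{align}\label{eq:descent}
\gamma_k^2+(1-\beta L_\Phi)\rms{h_k}^2\le\tfrac2\beta\,\E[\Phi(x_k)-\Phi(x_{k+1})]+e_k^2.
\end{align}
Let $t_k=\min\{2^{-k}T,R\}$. By Lemma~\ref{le:key}, $e_k^2\le(\frac12\gamma_k+t_k+2s)^2\le\frac12\gamma_k^2+4t_k^2+16s^2$. Hence
\[
\gamma_k^2\le\tfrac4\beta\,\E[\Phi(x_k)-\Phi(x_{k+1})]+8t_k^2+32s^2.
\]
Sum over $k$, using $t_k^2\le2^{-k}T\min\{T,R\}$.
\end{proof}

\section{Proof of Theorem~\ref{th:aid}}\label{app:aid}

Let
\[
E_k=C\|y_k^D-y_k^*\|+L\|v_k^N-v_k^*\|,\qquad P_k=C\|y_k^0-y_k^*\|,\qquad W_k=L\|v_k^0-v_k^*\|.
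\]
Lemma~\ref{le:basic} gives $e_k\le E_k$ and $L\|V(z_k)-v_k^*\|\le C\|y_k^D-y_k^*\|\le aP_k$. CG contracts towards $V(z_k)$, so~\eqref{eq:cg} gives $L\|v_k^N-v_k^*\|\le b(W_k+aP_k)+aP_k$. As $b\le1$,
\begin{align}\label{eq:contract}
E_k\le3aP_k+bW_k.
\end{align}
By Lemma~\ref{le:basic}, both $Cy^*$ and $LV(z^*)$ are $L_\Phi$-Lipschitz in $x$. The warm starts therefore satisfy
\begin{align}\label{eq:drift}
P_{k+1}+W_{k+1}\le E_k+2L_\Phi\beta\|h_k\|=E_k+\tfrac14\|h_k\|.
\end{align}
Since $3a\le3/10$ and $b\le3/10$, these two inequalities give~\eqref{eq:hyp} with $s=0$ and $T=3aP_0+bW_0$.

\medskip\noindent{\bf Part (i).} Here $T\le\frac12\|y_0-y_0^*\|+\frac14\|v_0-v_0^*\|$, so $16T^2\le5\Delta_0$ by Cauchy--Schwarz. Lemma~\ref{le:descent} with $R=\infty$ gives~\eqref{eq:aid}.

\medskip\noindent{\bf Part (ii).} Let $U_k=L\|v_k^N-V(z_k)\|$ and $U_{-1}=W_0$. By~\eqref{eq:bounded} and~\eqref{eq:cg}, $U_k\le\frac3{10}(U_{k-1}+2\kappa M)$, so $U_k\le W_0+\kappa M$ for all $k$. Using~\eqref{eq:bounded} again,
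\[
e_k\le U_k+4\kappa M\le W_0+5\kappa M=:R.
\]
Now $T=\cO(\kappa^2)$ and $R=\cO(\kappa)$, so Lemma~\ref{le:descent} gives the rate $\cO(\kappa^3/K)$.

The stated $\alpha,D,N$ give $a\le\exp(-3)$ and, since $\chi\le\exp(-2/\sqrt\kappa)$, also $b\le\exp(-2)$. Each of the $K=\cO(\kappa^3/\epsilon)$ iterations uses two partial gradients of $f$, $D$ partial gradients of $g$, one Jacobian-vector product and at most $N+1$ Hessian-vector products. \qed

\section{Proof of Theorem~\ref{th:itd}}

Fix $k$, and put $r=1-\alpha\mu$ and $d_k=\|y_k^0-y_k^*\|$. Let $J_t,H_t$ be the values of $J,H$ at $(x_k,y_k^t)$. Let $Y_t=\partial y_k^t/\partial x_k\in\mathbb{R}^{p\times q}$, and let $Y^*$ be the value of $-JH^{-1}$ at $(x_k,y_k^*)$. Then $Y_0=0$ and $\|Y^*\|\le\kappa$. Differentiating the inner update gives
\[
Y_{t+1}-Y^*=(Y_t-Y^*)(I-\alpha H_t)-\alpha(J_t+Y^*H_t).
\]
The matrix $J+Y^*H$ vanishes at $(x_k,y_k^*)$, so $\|J_t+Y^*H_t\|\le(\tau+\kappa\rho)r^td_k$. Hence
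\[
\|Y_D-Y^*\|\le\kappa r^D+\alpha\theta(\tau+\kappa\rho)d_k.
\]
We have $h_k=\nabla_xf(z_k)+Y_D\nabla_yf(z_k)$, and $\nabla\Phi(x_k)$ is the same expression with $y_k^*$ and $Y^*$. Since $r^D\le\theta$ and $\alpha\le1/\mu$,
\[
e_k\le L(1+\kappa)r^Dd_k+M\|Y_D-Y^*\|\le\theta(Cd_k+\kappa M)=:E_k.
\]
Also $Cd_{k+1}\le Cr^Dd_k+\kappa C\beta\|h_k\|\le E_k+\frac14\|h_k\|$. So~\eqref{eq:hyp} holds with $T=\theta Cd_0$ and $s=\theta\kappa M$. Lemma~\ref{le:descent} now gives the bound, because
\[
16T^2/K+32s^2\le32(T+s)^2\le32\epsilon/49\le2\epsilon/3.
\]
Each of the $K=\cO(\kappa^3/\epsilon)$ iterations uses two partial gradients of $f$ and at most $D$ operations of each other kind. \qed

\section{Proofs of Proposition~\ref{pr:neumann} and Theorem~\ref{th:stoc}}

\subsection{Proof of Proposition~\ref{pr:neumann}}

We borrow two devices from averaged stochastic approximation: summing the recursion \citep{pj92}, and bounding the second moment of a sampled Hessian by a multiple of its mean \citep{bach13}.

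Condition on $z_k$ and write $H=H(z_k)$. The vectors $m_j=\eta(H-\widehat H_j)u_{j-1}$ are martingale differences, and $\eta Hu_{j-1}=u_{j-1}-u_j+m_j$. Summing over $j$ gives
\begin{align}\label{eq:identity}
H\big(v_Q-V(z_k)\big)=\big(u_0-\nabla_yf(z_k)\big)-(I-\eta H)u_Q+\sum_{j=1}^Qm_j.
\end{align}
Since $\|u_j\|\le\omega\|u_{j-1}\|\le M\omega^j$, the first two terms have root-mean-square norms at most $M/\sqrt{D_f}$ and $M\omega^{Q+1}$.

For the third term, every sampled Hessian $A$ satisfies $A^2\preceq LA$. Also $(I-\eta\widehat H_j)^2\preceq I-\eta\widehat H_j$, so
\[
\eta\,u_{j-1}^\top\widehat H_ju_{j-1}\le\|u_{j-1}\|^2-\|u_j\|^2\le2M\omega^{j-1}\big(\|u_{j-1}\|-\|u_j\|\big).
\]
The matrix $\widehat H_j$ has mean $H$ and averages at least $BQ\omega^{j-1}$ samples independent of $u_{j-1}$. As $\eta L\le1$,
\[
\E\|m_j\|^2\le\frac{\eta^2L\,\E[u_{j-1}^\top Hu_{j-1}]}{BQ\omega^{j-1}}\le\frac{2M}{BQ}\,\E\big[\|u_{j-1}\|-\|u_j\|\big].
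\]
The $m_j$ are orthogonal and the right side telescopes, so $\E\|\sum_jm_j\|^2\le2M^2/(BQ)$. Apply $H^{-1}$ to~\eqref{eq:identity}. \qed

\subsection{Proof of Theorem~\ref{th:stoc}}

Let $r=1-\alpha\mu$ and $P_k=C\rms{y_k^0-y_k^*}$. Lemma~\ref{le:basic}(c) and unbiasedness give
\[
\rms{y_k^{t+1}-y_k^*}^2\le r^2\rms{y_k^t-y_k^*}^2+\alpha^2\sigma^2/S.
\]
Since $\alpha^2/(1-r^2)=1/(L\mu)$, it follows that $C\rms{y_k^D-y_k^*}\le aP_k+s_1$, where $s_1=C\sigma/\sqrt{L\mu S}$.

With all functions evaluated at $z_k$,
\[
h_k-h(z_k,V)=\big(\nabla_xF(z_k;\mathcal{D}_F)-\nabla_xf\big)-(\widehat J-J)V-\widehat J(v_Q-V).
\]
Every sampled Jacobian has norm at most $L$. By~\eqref{eq:bounded} and Proposition~\ref{pr:neumann}, this difference has root-mean-square norm at most
\[
s_2=\kappa M\Big(\frac2{\sqrt{D_f}}+\frac1{\sqrt{D_g}}+\omega^{Q+1}+\sqrt{\frac2{BQ}}\Big).
\]
Put $s=s_1+s_2$ and $E_k=aP_k+s$. Lemma~\ref{le:basic} gives $e_k\le E_k$ and
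\[
P_{k+1}\le C\rms{y_k^D-y_k^*}+\kappa C\beta\rms{h_k}\le E_k+\tfrac14\rms{h_k}.
\]
So~\eqref{eq:hyp} holds with $T=aP_0$. Moreover $\|v_Q\|\le\eta M\sum_j\omega^j\le M/\mu$, so $\|h_k\|\le2\kappa M$ and we may take $R=4\kappa M$. Lemma~\ref{le:descent} yields
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Phi(x_k)\|^2\le\frac{L_\Phi\big(16\Delta_\Phi+20M\|y_0-y_0^*\|\big)}K+32(s_1+s_2)^2,
\]
which is the stated bound.

For accuracy $\epsilon$, choose $\eta=1/(2L)$, $D=\lceil2\kappa\rceil$ and
\[
K=\Theta(\kappa^3/\epsilon),\quad S=\Theta(\kappa^5/\epsilon),\quad Q=\Theta(\kappa\log(\kappa/\epsilon)),\quad D_f,\,D_g,\,BQ=\Theta(\kappa^2/\epsilon).
\]
Then $\mathrm{Gc}(F,\epsilon)=2KD_f$, $\mathrm{Gc}(G,\epsilon)=KDS$, $\mathrm{JV}(G,\epsilon)=KD_g$ and $\mathrm{HV}(G,\epsilon)\le K\big(BQ/(\eta\mu)+Q\big)$ have the stated orders. \qed

\section{Further Remarks on the Inner-Loop Lengths}\label{app:thresholds}

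Neither remark is used in the proofs above.

\medskip\noindent{\bf The original numerical thresholds.} In Appendix~E of \citet{ji21}, we read $1-\alpha$ in the formula for $D$ as $1-\alpha\mu$, as their proof requires. Their conditions then imply
\[
a\le\tfrac1{36},\qquad\kappa\chi^{2N}\le\tfrac18,\qquad C^2a+6L^2\kappa\chi^{2N}\le1,
\]
because their constant $\Gamma$ is at least $C^2$. So their $D$ always meets our conditions. Their $N$ does so for large $\kappa$, but in general these inequalities give only $b\le2\sqrt\kappa\chi^N\le3/4$.

For completeness, \eqref{eq:aid} holds in this remaining range too, by the cancellation of $\|h_k\|^2$ used in \citet{chen21}. Inequalities~\eqref{eq:contract} and~\eqref{eq:drift} give $E_{k+1}\le\frac34E_k+\frac14\cdot\frac34\|h_k\|$. By convexity of the square, $E_k^2\le4(E_k^2-E_{k+1}^2)+\frac9{16}\|h_k\|^2$. Inserting this in~\eqref{eq:descent} and summing gives $\sum_k\gamma_k^2\le16L_\Phi\Delta_\Phi+4E_0^2$. Finally, $E_0^2\le(9a^2C^2+b^2L^2)\Delta_0\le\Delta_0$.

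\medskip\noindent{\bf The logarithm in part (i) is necessary.} Take $p=q=1$, $f=1-\cos y$ and $g=\frac\mu2y^2-\frac12xy$ with $\mu\le\frac12$. The assumptions hold with $L=M=1$ and $\tau=\rho=0$. Here $L_\Phi=(1+\kappa)^2$ and $\Phi(x)=1-\cos(\kappa x/2)$. Start from $x_0=v_0=0$ and $y_0=\delta>0$, so that $\Delta_\Phi=0$ and $\Delta_0=\delta^2$. CG is exact in one dimension, so $h_0=\frac\kappa2\sin(a\delta)$ and
\[
\lim_{\delta\to0}\frac{|\Phi'(x_1)|}{\delta}=\beta\Big(\frac\kappa2\Big)^3a\ge\frac{\kappa a}{256}.
\]
With $K=2$, inequality~\eqref{eq:aid} forces $a\le256\sqrt5/\kappa$, whatever the coefficient of $\Delta_\Phi$. Hence $D=\Omega(\kappa\log\kappa)$.

\end{document}
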